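\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}

\title{Communication-Constrained Distributed Quantile Regression\\ without Conditions on the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for distributed quantile regression rest on conditions on the covariates, usually sub-Gaussianity. We show that these conditions can be dropped. With $N$ observations in dimension $p$, a weighted version of the multi-round smoothed estimator of Tan, Battey and Zhou (2022) attains the full-sample prediction rate $\sqrt{p/N}$, with an exponential deviation bound, for every covariate distribution. No moment, boundedness, eigenvalue or small-ball condition is imposed. The bound holds outside a set of covariate values that the procedure identifies and whose probability is at most a prescribed $\alpha$. One machine must hold of order $p\log^5(N)/\alpha$ observations. After a single broadcast of $O(\log^2N)$ vectors, each machine sends $p$ numbers per round. Under a small-ball condition alone, the same rate holds for the coefficient vector. Three moments suffice for a Bahadur representation and a Berry--Esseen bound.
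\end{abstract}

\section{Introduction}

Much of the appeal of quantile regression (Koenker and Bassett, 1978) lies in how little it asks of the response, which may be heteroscedastic and need not have a mean. Its theory asks far more of the covariates, especially when the data are distributed.

Suppose that $m$ machines hold $n$ observations each, and that $N=mn$. The main theorem of Tan, Battey and Zhou (2022, Theorem 4) states that a doubly smoothed estimator, computed in about $\log(m)/\log(n/p)$ rounds of $p$-dimensional messages, satisfies
\begin{equation}\label{tbz}
\|\wt\beta-\beta^*\|_\Sigma\lesssim\sqrt{q/N},\qquad q=p+\log(n\log m),\quad\Sigma=\E(xx^\T),
\end{equation}
with probability $1-O(1/n)$, provided that $n\gtrsim q$. It assumes that $\Sigma^{-1/2}x$ is sub-Gaussian with a constant that does not grow with $p$.

This assumption excludes heavy-tailed covariates. It also excludes many bounded designs, such as indicators of rare categories and local spline bases, because it forces every linear form $x^\T u$ to be of its typical size on a fixed fraction of the population. It cannot be removed by a better analysis alone. For a general design, even the quantile regression estimator computed from the pooled data can be inconsistent (Remark~\ref{rem:pooled}).

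The classical remedy is to give less weight to points of high leverage. Three difficulties arise here. First, leverage is defined by a $p\times p$ matrix, which is too large to transmit. Second, removing some points raises the leverage of others, so that repeated removal may discard everything. Third, the population loss is quadratic in small prediction errors and linear in large ones, so that it need not be comparable to any quadratic form over the relevant range.

This paper resolves these difficulties as follows. One machine builds a short nested sequence of covariate sets, each with small leverage relative to the sets before it, and describes them by random projections. The sets receive geometrically increasing weights, so the removal process never has to converge. The surrogate-loss iteration is then run on the weighted data and shown to contract a mixed $L_1$--$L_2$ measure of error.

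The outcome, Theorem~\ref{thm:main}, holds for every covariate distribution under the same condition on the errors as \eqref{tbz}. The rate contains no additional logarithm. The price is a polylogarithmic factor in the sample size of one machine, and one initial broadcast. Section~\ref{sec:inference} extends the accompanying Bahadur representation and normal approximation to covariates with three moments. All proofs are in the Appendix.

\medskip
\noindent{\sc Notation}: We write $\|u\|_A^2=u^\T Au$ for a positive semidefinite matrix $A$, and $A\preceq B$ if $B-A$ is positive semidefinite. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\tau$ and on the constants in Conditions (C1) and (C2) unless stated otherwise. The symbols $\E_x$ and $\PP_x$ refer to a new covariate vector, with the data held fixed, and $(1-\E)X=X-\E X$. Communication is counted in real numbers. Throughout,
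\[
\psi(s)=\min(s^2,|s|).
\]

\section{Distributed Quantile Regression with an Arbitrary Design}

\subsection{The model and the smoothed loss}

Fix $\tau\in(0,1)$. The observations $(y_i,x_i)$, $i=1,\dots,N$, are independent copies of $(y,x)\in\RR\times\RR^p$, where
\[
y=x^\T\beta^*+\varepsilon,\qquad\PP(\varepsilon\le0\mid x)=\tau .
\]
The first machine, called the master, holds $n$ of them. The other machines may be of any size. Let $F_x$ and $f_x$ be the conditional distribution function and density of $\varepsilon$.

Let $\rho_\tau(s)=s(\tau-\one\{s<0\})$. For a kernel $K$, put $K_b(s)=K(s/b)/b$ and $\bar K(s)=\int_{-\infty}^sK$. The convolution-smoothed loss $\ell_b=\rho_\tau*K_b$ (Fernandes, Guerre and Horta, 2021; He et al., 2023) is convex, and the derivative of $s\mapsto\ell_b(\varepsilon-s)$ is $\bar K\{(s-\varepsilon)/b\}-\tau$. We use two conditions, both of which are assumed for \eqref{tbz}.

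\medskip
\noindent(C1). Almost surely, $0<\underline f\le f_x(0)\le\bar f$ and $f_x$ is $l_0$-Lipschitz.

\noindent(C2). $K$ is a bounded symmetric probability density with finite variance.
\medskip

\noindent Nothing is assumed about the distribution of $x$.

\subsection{Distributed quantile regression with screened covariates}

Choose a deviation parameter $t\ge1$, a tolerance $\alpha\in(0,1/2]$ and a number $L\ge t+\log N$. Set
\[
J=\lceil6L\rceil,\quad\Lambda=\frac{6Jp}{\alpha},\quad n_0=\Big\lfloor\frac n{4J}\Big\rfloor,\quad b=\Big(\frac{pL^5}{\alpha n}\Big)^{1/3},\quad T=\Big\lceil\frac{\log(N/p)}{\log(1/b)}\Big\rceil .
\]
Our sample size condition is
\begin{equation}\label{size}
n\ge C_0\,pL^5/\alpha
\end{equation}
for a sufficiently large constant $C_0$. The master reserves $2J$ disjoint \emph{local batches} of $n_0$ observations. No batch is used twice. The first two steps below take place on the master.

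\medskip
\noindent\emph{Step 1 (anchor).} On a local batch, choose $\omega_i\in[0,1]$, depending only on the covariates, with two properties. The matrix $Z$ with rows $\omega_ix_i^\T$ has all leverages (diagonal entries of its hat matrix) at most $L^{-2}$, and at most $pL^2$ of the $\omega_i$ differ from one. Such weights always exist (Cohen et al., 2015); a short proof is given in Section~\ref{app:screen}. Let
\[
\bar\beta\in\argmin_\beta\sum_i\omega_i\rho_\tau(y_i-x_i^\T\beta),\qquad M_0=pZ^\T Z,
\]
and let $S_0$ be the column space of $M_0$. Covariates outside $S_0$ will have weight zero. We therefore work within $S_0$: inverses are taken on $S_0$, and coefficient vectors are identified with their projections onto it.

\medskip
\noindent\emph{Step 2 (screening).} Put $\wh M_0=M_0$, $z_0(x)=0$ and $d=\lceil96L\rceil$. For $j=1,\dots,J$, draw a $d\times p$ matrix $G_j$ of independent symmetric entries $\p2{}$
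\end{document}
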